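# A Short Proof of Gao's Theorem on Wavelet and Isotonic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that we observe

$$X_i=f(i/n)+z_i,\qquad i=1,\dots,n=2^m,$$

where $f$ decreases by at most $C$ on $[0,1]$ and the $z_i$ are independent $N(0,\sigma^2)$. Gao (1995) showed that one-sided thresholding of the Haar coefficients has maximum risk of order $n^{-2/3}$ with the best thresholds, and $O((\log n/n)^{2/3})$ with the universal threshold. We give a short, self-contained proof with explicit constants. The upper bounds come from one deterministic inequality, and the lower bound comes from one straight line. A leave-one-out argument covers unknown $\sigma$. The theorem is false for arbitrary stationary Gaussian noise, but for known $\sigma$ our proof extends to such noise under bounds on the variances of its Haar coefficients.

**Key Words and Phrases:** Haar Basis; Isotonic Regression; One-Sided Thresholding; Risk Bound; Stationary Noise.

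## 1 Introduction

We work in the regression model

$$X_i=f(t_i)+z_i,\qquad t_i=i/n,\quad i=1,\dots,n=2^m. \tag{1}$$

The errors are centered Gaussian with variance $\sigma^2>0$, and for a fixed $C>0$ the function $f$ belongs to

$$\mathcal D(C)=\{f:\ f \text{ is non-increasing on } [0,1],\ f(0)-f(1)\le C\}.$$

Identify $f$ with its vector of samples, and give $\mathbb R^n$ the inner product $\langle u,v\rangle=n^{-1}\sum_i u_iv_i$. The risk of an estimate is $R(\hat f,f)=E\|\hat f-f\|^2$.

The estimate $\hat f_w$ of Gao (1995) is computed in three steps:

[1] Compute the mean $\bar X$ and the Haar coefficients $y_{j,k}$ of the data.

[2] With a threshold $\lambda_j\ge0$ at level $j$, and $x_+=\max(x,0)$, set

$$\hat a_{j,k}=(y_{j,k}-\lambda_j)_+. \tag{2}$$

[3] Return the vector with mean $\bar X$ and Haar coefficients $\hat a_{j,k}$.

Gao's main theorem gives the maximum risk of $\hat f_w$ over $\mathcal D(C)$. It is deduced there from the minimax theory of Besov bodies of Donoho and Johnstone (1998). Here it is proved directly, and no result on wavelets or minimax estimation is assumed.

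Gao introduces the noise as a stationary Gaussian process, but the analysis treats the $y_{j,k}$ as independent with variance $\sigma^2/n$. Some restriction is unavoidable: the stationary process $z_1=\dots=z_n$ gives $R(\hat f_w,f)\ge\sigma^2$ for all thresholds. We therefore state the theorem for independent errors, and then record what the same proof gives under stationarity.

Section 2 contains the results and the three lemmas behind them. Section 3 compares the argument with earlier ones, and the Appendix completes the proofs.

## 2 Theoretical Results

For $0\le j<m$ and $0\le k<2^j$, take the block of design points in $(k2^{-j},(k+1)2^{-j}]$. Let $\psi_{j,k}\in\mathbb R^n$ equal $2^{j/2}$ on the first half of this block, $-2^{j/2}$ on the second half, and $0$ elsewhere. Together with the constant vector $1$, these vectors form an orthonormal basis. Write

$$a_{j,k}=\langle f,\psi_{j,k}\rangle,\qquad \xi_{j,k}=\langle z,\psi_{j,k}\rangle,\qquad y_{j,k}=a_{j,k}+\xi_{j,k}.$$

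With $\bar z$ the mean of the errors, Parseval's identity reads

$$\|\hat f_w-f\|^2=\bar z^2+\sum_{j,k}(\hat a_{j,k}-a_{j,k})^2. \tag{3}$$

Put $\epsilon=\sigma/\sqrt n$. For independent errors, $\bar z$ and the $\xi_{j,k}$ are independent $N(0,\epsilon^2)$.

The first lemma is Gao's observation, in discrete form.

**Lemma 1** *If $f\in\mathcal D(C)$, then $a_{j,k}\ge0$ and $\sum_k a_{j,k}\le C2^{-j/2}/2$.*

**Proof:** If $u$ and $v$ are the averages of $f$ over the first and second halves of the block, then

$$a_{j,k}=2^{-j/2}(u-v)/2. \tag{4}$$

Now $0\le u-v\le f(k2^{-j})-f((k+1)2^{-j})$, and these differences telescope. ∎

The second lemma separates signal from noise. It is deterministic, so the thresholds may depend on the data.

**Lemma 2** *For $f\in\mathcal D(C)$, any errors and any thresholds $\lambda_j\ge0$,*

$$\|\hat f_w-f\|^2\le\bar z^2+2S+2N,$$

*where*

$$S=\sum_j\min\big(4\cdot2^j\lambda_j^2,\ C2^{-j/2}\lambda_j\big),\qquad N=\sum_{j,k}(|\xi_{j,k}|-\lambda_j)_+^2.$$

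**Proof:** Drop the indices and put $w=(|\xi|-\lambda)_+$. Then

$$\hat a-a=\max(\xi-\lambda,\,-a)\qquad\text{and}\qquad -2\lambda-w\le\xi-\lambda\le w.$$

Since $a\ge0$, this gives $|\hat a-a|\le\min(a,2\lambda)+w$, and so

$$(\hat a-a)^2\le2\min(4\lambda^2,\,2\lambda a)+2w^2.$$

Sum over $k$ and $j$, using Lemma 1 and (3). ∎

**Lemma 3** *If $\xi$ is centered Gaussian with variance at most $\delta^2>0$, and $\lambda\ge0$, then*

$$E(|\xi|-\lambda)_+^2\le\delta^2e^{-\lambda^2/(2\delta^2)}.$$

**Proof:** The left side increases with the variance, so let $\xi$ have the $N(0,\delta^2)$ density $p$. The left side is then $2\int_0^\infty t^2p(t+\lambda)\,dt$, and $p(t+\lambda)\le p(t)e^{-\lambda^2/(2\delta^2)}$ for $t\ge0$. ∎

These lemmas suffice for Gao's main theorem. Set $C'=24(2C\sigma^2)^{2/3}$.

**Theorem 1** *Let the $z_i$ be independent $N(0,\sigma^2)$.*

*(a) We have $\inf_{\{\lambda_j\}}\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\asymp n^{-2/3}$. More precisely, for all large $n$,*

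$$\frac1{160}\Big(\frac{C\sigma^2}{n}\Big)^{2/3}\le\inf_{\{\lambda_j\}}\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\le34\Big(\frac{C\sigma^2}{n}\Big)^{2/3}+\frac{\sigma^2}{n}.$$

*(b) For the universal threshold $\lambda_j\equiv\sigma\sqrt{2\log(n)/n}$,*

$$\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\le C'\Big(\frac{\log n}{n}\Big)^{2/3}+\frac{3\sigma^2}{n}=C'\Big(\frac{\log n}{n}\Big)^{2/3}(1+o(1)).$$

See the Appendix for the proof.

**Remark:** The constant in (b) is printed as $C$ in Gao's statement and as $C'$ in Gao's proof. It cannot in general equal the radius of the class: the Appendix shows that both the logarithm and the factor $(C\sigma^2)^{2/3}$ are necessary.

When $\sigma$ is unknown, Gao estimates it by

$$\hat\sigma^2=\sum_{j=\lfloor m/2\rfloor}^{m-1}\sum_k y_{j,k}^2. \tag{5}$$

Gao's second theorem also follows from the lemmas, with the same constant.

**Theorem 2** *Let the $z_i$ be independent $N(0,\sigma^2)$. For $\lambda_j\equiv\hat\sigma\sqrt{2\log(n)/n}$,*

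$$\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\le C'\Big(\frac{\log n}{n}\Big)^{2/3}(1+o(1)).$$

The proof of Theorem 1 uses only the marginal laws of $\bar z$ and the $\xi_{j,k}$, so it extends to correlated errors.

**Theorem 3** *Let $\{z_i\}$ be a centered stationary Gaussian process with variance $\sigma^2$.*

*(a) Suppose that the variances of $\bar z$ and of all $\xi_{j,k}$ lie in $[\kappa\sigma^2/n,\,K\sigma^2/n]$, where $0<\kappa\le K<\infty$ do not depend on $n$. Then*

$$\inf_{\{\lambda_j\}}\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\asymp n^{-2/3}.$$

*(b) For $\lambda_j\equiv\sigma\sqrt{2\log(n)/n}$, with no condition on the correlations,*

$$R(\hat f_w,0)\le\sup_{f\in\mathcal D(C)}R(\hat f_w,f)\le C'\Big(\frac{\log n}{n}\Big)^{2/3}+4R(\hat f_w,0).$$

*If the variances in (a) are at most $3\sigma^2/(2n)$, then $R(\hat f_w,0)=O(n^{-2/3})$.*

The hypothesis of (a) holds whenever the process has a spectral density bounded away from $0$ and $\infty$. By (b), the risk is $O((\log n/n)^{2/3})$ uniformly on $\mathcal D(C)$ exactly when it is so at $f=0$. Theorems 2 and 3 are proved in the Appendix as well.

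## 3 Comparisons with Earlier Proofs

Gao embeds the coefficients in a Besov body and quotes the risk of thresholding over that body. The shortest complete route that we know in the literature has three parts:

1. An analysis of the scalar thresholding risk (Donoho and Johnstone, 1994; Johnstone, 2019).
2. A summation with level-dependent thresholds (Delyon and Juditsky, 1996; see also Cai, 2012, §2.3).
3. A minimax lower bound, obtained from a hypercube of alternatives, which here must all be monotone.

Our proof compares with these as follows.

- **Lower bound.** No hypercube, prior or testing inequality is needed. The rule (2) returns zero when $y_{j,k}\le0$, whatever the threshold, so the single function $-Ct$ is hard for all thresholds at once. Bounding the risk of a given thresholding rule from below by its small coefficients is familiar from Cohen *et al* (2001). The point here is that the event $\{y_{j,k}\le0\}$ does not involve the threshold.

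- **Upper bounds.** The closest earlier work is Delyon and Juditsky (1996). The deterministic separation of signal from noise goes back to them and to Donoho (1995). The idea of letting the thresholds grow beyond a critical level is also theirs. For the rule (2), the separation reduces to the formula $\hat a-a=\max(\xi-\lambda,-a)$. We let the thresholds grow linearly, so the crude Lemma 3 is enough. The scalar risk function is never analyzed, and there is no passage between sampled and continuous coefficients.

- **Unknown variance.** Gao compares the risks under $\sigma$ and $\hat\sigma$ term by term, using Hölder's inequality, non-central $\chi^2$ tails and a count of the large coefficients. Lemma 2 makes this comparison unnecessary. The remaining dependence is removed by the standard device of leaving one term out of (5).

- **Correlated noise.** Treating stationary noise through the variances of its wavelet coefficients follows Johnstone and Silverman (1997).

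The lower bound in Theorem 1, like that in Gao's Theorem 1, is over all thresholds. The classical fact that no estimator of any kind improves on $n^{-2/3}$ is a separate statement, given without proof as Gao's Lemma 2. We neither use nor reprove it.

## 4 Appendix

For $\delta>0$, define a rate and a critical level by

$$\rho(\delta)=(C\delta^2)^{2/3},\qquad J(\delta)=\big\lceil\tfrac23\log_2(C/\delta)\big\rceil.$$

For $J=J(\delta)$ we have $(C/\delta)^{2/3}\le2^J\le2(C/\delta)^{2/3}$, and hence

$$2^J\delta^2\le2\rho(\delta),\qquad C2^{-J/2}\delta\le\rho(\delta). \tag{6}$$

**Proof of Theorem 1:**

*Upper bound in (a).* Take $J=J(\epsilon)$ and $\lambda_j=\epsilon\,(j-J)_+$. Put $s=j-J$. By (6) and Lemma 3,

$$S\le C2^{-J/2}\epsilon\sum_{s\ge1}s2^{-s/2}\le9\rho(\epsilon),\qquad EN\le2^J\epsilon^2\sum_{s\in\mathbb Z}2^se^{-s_+^2/2}\le8\rho(\epsilon),$$

since the two series are smaller than $9$ and $4$ respectively. Lemma 2 gives $R(\hat f_w,f)\le\epsilon^2+34\rho(\epsilon)$.

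*Lower bound in (a).* Take $f(t)=-Ct$ and again $J=J(\epsilon)$. As $J=m/3+O(1)$, we have $0\le J<m$ for large $n$. By (4), all coefficients at level $J$ equal $a=C2^{-3J/2}/4$, so that

$$a\le\epsilon/4,\qquad 2^Ja^2=C^22^{-2J}/16\ge\rho(\epsilon)/64. \tag{7}$$

The event $\{y_{J,k}\le0\}$ has probability at least $P\{N(0,1)\le-1/4\}>2/5$. On this event $\hat a_{J,k}=0$ for every $\lambda_J\ge0$. By (3),

$$R(\hat f_w,f)\ge\tfrac25\,2^Ja^2\ge\rho(\epsilon)/160.$$

*Part (b).* For any common threshold $\lambda>0$, split $S$ at $J=J(\lambda)$. By (6),

$$S\le4\lambda^2\sum_{j<J}2^j+C\lambda\sum_{j\ge J}2^{-j/2}\le8\rho(\lambda)+4\rho(\lambda)=12\rho(\lambda). \tag{8}$$

For $\lambda=\epsilon\sqrt{2\log n}$, Lemma 3 gives $EN\le n\epsilon^2e^{-\log n}=\epsilon^2$. By Lemma 2, $R(\hat f_w,f)\le24\rho(\lambda)+3\epsilon^2$, which is the assertion. ∎

**Remark:** Let $\lambda$ be the universal threshold, and take the same straight line at level $J(\lambda)$. Then (7) holds with $\lambda$ in place of $\epsilon$, and $P\{y_{J,k}\le\lambda\}\ge1/2$. So the risk is at least $\rho(\lambda)/128$ for large $n$, and (b) is sharp up to an absolute constant.

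**Proof of Theorem 2:** Write $\hat\lambda=\hat\sigma\sqrt{2\log(n)/n}$. By Lemma 1,

$$E\hat\sigma^2\le\sigma^2+\sum_{j\ge\lfloor m/2\rfloor}C^22^{-j}/4\le\sigma^2+C^2/\sqrt n.$$

The bound (8) holds for each realization of $\hat\lambda$. Jensen's inequality therefore gives

$$2ES\le24\,(C\,E\hat\lambda^2)^{2/3}\le C'\Big(\frac{\log n}{n}\Big)^{2/3}\Big(1+\frac{C^2}{\sigma^2\sqrt n}\Big)^{2/3}.$$

To bound $EN$, fix $(j,k)$. Let $V$ be the sum (5) with the term $y_{j,k}^2$ deleted if it occurs there. Then $V\le\hat\sigma^2$, and $V$ is independent of $\xi_{j,k}$. Applying Lemma 3 conditionally on $V$,

$$E(|\xi_{j,k}|-\hat\lambda)_+^2\le E\Big(|\xi_{j,k}|-\sqrt{2V\log(n)/n}\Big)_+^2\le\epsilon^2\,Ee^{-V\log(n)/\sigma^2}.$$

For $y\sim N(a,\epsilon^2)$ and $t\ge0$, completing the square gives

$$Ee^{-ty^2}=(1+2t\epsilon^2)^{-1/2}e^{-ta^2/(1+2t\epsilon^2)}\le(1+2t\epsilon^2)^{-1/2}.$$

Since $V$ is a sum of at least $n-\sqrt n-1$ independent squares of this kind,

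$$Ee^{-V\log(n)/\sigma^2}\le\Big(1+\frac{2\log n}{n}\Big)^{-(n-\sqrt n-1)/2}=\frac{1+o(1)}{n}.$$

Thus $EN\le\epsilon^2(1+o(1))$ uniformly in $f$, and Lemma 2 finishes the proof. ∎

**Proof of Theorem 3:** For (a), repeat the proof of Theorem 1(a), replacing $\epsilon$ by $\sqrt K\,\epsilon$ in the upper bound and by $\sqrt\kappa\,\epsilon$ in the lower bound.

For (b), the first inequality holds because $0\in\mathcal D(C)$. At $f=0$ we have $\hat a_{j,k}=(\xi_{j,k}-\lambda)_+$, so by symmetry

$$R(\hat f_w,0)=E\bar z^2+\tfrac12EN.$$

Hence $E\bar z^2+2EN\le4R(\hat f_w,0)$. As $N$ does not depend on $f$, Lemma 2 and (8) give the second inequality. If the variances are at most $3\epsilon^2/2$, then $E\bar z^2=O(n^{-1})$, and Lemma 3 gives $EN\le\frac32\sigma^2n^{-2/3}$. ∎

**Remark:** Short-range dependence alone is not enough for the universal threshold. For a Gaussian AR(1) process with lag-one correlation $r\in(-1,-1/2)$, each $\xi_{m-1,k}$ has variance $(1-r)\epsilon^2$. Then

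$$R(\hat f_w,0)\ge\frac n2\,\epsilon^2\,P\{\xi_{m-1,0}>\lambda+\epsilon\}=n^{-1/(1-r)+o(1)},$$

which is of larger order than $(\log n/n)^{2/3}$.

## References

[1] Cai, T. T. (2012). Minimax and Adaptive Inference in Nonparametric Function Estimation. *Statist. Sci.* **27**, 31–50.

[2] Cohen, A., DeVore, R., Kerkyacharian, G. and Picard, D. (2001). Maximal Spaces with Given Rate of Convergence for Thresholding Algorithms. *Appl. Comput. Harmon. Anal.* **11**, 167–191.

[3] Delyon, B. and Juditsky, A. (1996). On Minimax Wavelet Estimators. *Appl. Comput. Harmon. Anal.* **3**, 215–228.

[4] Donoho, D. L. (1995). De-Noising by Soft-Thresholding. *IEEE Trans. Inform. Theory* **41**, 613–627.

[5] Donoho, D. L. and Johnstone, I. M. (1994). Ideal Spatial Adaptation by Wavelet Shrinkage. *Biometrika* **81**, 425–455.

[6] Donoho, D. L. and Johnstone, I. M. (1998). Minimax Estimation via Wavelet Shrinkage. *Ann. Statist.* **26**, 879–921. Cited by Gao as a 1992 technical report.

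[7] Gao, H.-Y. (1995). Wavelet and Isotonic Regression. Technical Report, Statistical Sciences Division, MathSoft, Inc., Seattle.

[8] Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford University.

[9] Johnstone, I. M. and Silverman, B. W. (1997). Wavelet Threshold Estimators for Data with Correlated Noise. *J. Roy. Statist. Soc. Ser. B* **59**, 319–351.
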